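# Skew Bisubmodular Networks: A Hierarchy of Skews and an Inapproximable Polybasic Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige, Tanigawa, and Yoshida generalized skew bisubmodularity by giving each coordinate its own skew, and noted that the resulting polyhedra are polybasic. We ask whether these polyhedra, joined into networks with arbitrary gains and arbitrarily many auxiliary nodes, approximate every polybasic polytope. This is true in dimension two and false in every higher dimension: an explicit polybasic polytope in $\mathbb R^3$ lies at positive distance from all such networks, with no restriction on their size or skews. We also show that, even in the plane, a large skew cannot be replaced by much smaller or much larger ones. For $r\ge27$ there is a skew bisubmodular triangle of skew $r$ such that every network sufficiently close to it has a coordinate of skew between $r/8$ and $4r$.

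## 1 Introduction

A polytope in $\mathbb R^V$ is *polybasic* if at most two coordinates vary along each of its edges. The notion is due to Fujishige, Makino, Takabatake, and Kashiwabara [3], who proved that a polytope is polybasic exactly when its support function is submodular on every orthant. The standard examples are base polytopes, bisubmodular polyhedra, and the boundaries of flows with gains.

Huber, Krokhin, and Powell [8] discovered skew bisubmodular functions in their classification of valued constraint satisfaction problems on three values. Fujishige, Tanigawa, and Yoshida [5] allowed the skew to depend on the coordinate. They characterized the resulting functions by the convexity of an extension, proved a min-max theorem, and observed that the associated polyhedra are polybasic. Minimization algorithms appear in [4, 5, 7].

It is natural to ask how much of the polybasic class this theory reaches. A single skew bisubmodular polyhedron has few facets in fixed dimension, so one should allow many of them to be joined in a network. Such networks contain flows with gains, the polymatroidal flows of Lawler and Martel [11], and the compositions of bisubmodular polyhedra of Bouchet and Cunningham [1]. In dual terms, one may scale variables, add the convex extensions of [5], and minimize over auxiliary variables.

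We prove the following results on approximation in the Hausdorff distance.

- Every convex polygon is a limit of skew bisubmodular networks (Theorem 4).
- The triangle $\operatorname{conv}\{(0,0),(r,1),(1,r)\}$ is skew bisubmodular with skew $r$, but it is not a limit of networks with skews at most $R$ if $R<r-1$. For $r\ge27$ it is not a limit of networks whose skews avoid the interval $(r/8,4r)$ (Theorem 5). In particular, ordinary bisubmodular polyhedra with gains do not simulate skew bisubmodularity.
- An explicit polybasic polytope in $\mathbb R^3$ is not a limit of skew bisubmodular networks, whatever their skews (Theorem 9). This is our main result.

The closest earlier results that we know concern other building blocks. Živný, Cohen, and Jeavons [12] showed that binary submodular functions do not express all submodular functions. Iwamasa [10] proved nonrepresentability results for bisubmodular functions by cut networks. Husić, Loho, Smith, and Végh [9] constructed valuated matroids that cannot be obtained exactly from matroids by weighted induction and contraction. Here the building blocks have unbounded arity, real parameters and signed coordinates, and the obstruction survives taking limits.

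From the theory of fractional polymorphisms [2, 10, 12] we borrow the idea of combining optimal auxiliary assignments coordinate by coordinate. The new difficulty is that the operations of [5] depend on the skew. They can therefore give different values to two coordinates that the network joins at one node. Lemmas 3 and 8 overcome this.

We regard $\mathbf X=(X_+,X_-)\in3^W$, a pair of disjoint subsets of $W$, as a signed set. Inclusion and intersection are componentwise. Two signed sets *conflict* at $w$ if they contain $w$ with opposite signs, and we write $\mathbf X\cup\mathbf Y$ only when there is no conflict. The support function of a polytope $K$ is denoted by $h_K$.

## 2 Skew Bisubmodular Networks

Section 2.1 recalls what we need from [5] and defines networks. Section 2.2 develops the inequalities used in both lower bounds.

### 2.1 Polyhedra, flows, and potentials

Let $W$ be a finite set and let $\boldsymbol\alpha=(\alpha^+,\alpha^-)$ with $\alpha^\pm:W\to\mathbb R_{>0}$. The *skew* of $w\in W$ is $\max\{\alpha^+(w)/\alpha^-(w),\ \alpha^-(w)/\alpha^+(w)\}$. Let $\chi_{\mathbf X}\in\mathbb R^W$ equal $\alpha^+$ on $X_+$, $-\alpha^-$ on $X_-$, and zero elsewhere.

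For $t\in(0,1)$, the signed set $\mathbf X\cup_t\mathbf Y$ agrees with the union outside the conflicts. An element $w$ of conflict gets the sign $+$ if $\alpha^-(w)/\alpha^+(w)\le t$, gets the sign $-$ if $\alpha^+(w)/\alpha^-(w)\le t$, and is omitted otherwise. A function $f:3^W\to\mathbb R$ with $f(\emptyset,\emptyset)=0$ is *$\boldsymbol\alpha$-bisubmodular* if

$$f(\mathbf X)+f(\mathbf Y)\ge f(\mathbf X\cap\mathbf Y)+\int_0^1 f(\mathbf X\cup_t\mathbf Y)\,dt\qquad(\mathbf X,\mathbf Y\in3^W).\tag{1}$$

This is the definition in [5], with the finite sum written as the integral of a step function. The corresponding *skew bisubmodular polyhedron* is

$$\mathrm P(f)=\{y\in\mathbb R^W\mid \langle y,\chi_{\mathbf X}\rangle\le f(\mathbf X)\text{ for all }\mathbf X\in3^W\}.$$

For $z\in\mathbb R^W$ and $\tau>0$ define the level set

$$\mathbf L_\tau(z)=\bigl(\{w\mid z(w)>\tau\alpha^+(w)\},\ \{w\mid z(w)<-\tau\alpha^-(w)\}\bigr).$$

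Then $z=\int_0^\infty\chi_{\mathbf L_\tau(z)}d\tau$, and the extension of [5] is $\widehat f(z)=\int_0^\infty f(\mathbf L_\tau(z))d\tau$. When $z(w)\ne0$, we write $\alpha^z(w)$ for $\alpha^+(w)$ or $\alpha^-(w)$ according to the sign of $z(w)$.

**Proposition 1** ([5, Lemma 2, Corollary 6, Theorem 7]). *The map $\mathbf X\mapsto\chi_{\mathbf X}$ satisfies (1) with equality. A function $f$ with $f(\emptyset,\emptyset)=0$ is $\boldsymbol\alpha$-bisubmodular if and only if $\widehat f$ is convex, and in that case $\widehat f$ is the support function of $\mathrm P(f)$.*

Thus a polytope is skew bisubmodular precisely when, for some $\boldsymbol\alpha$, its support function is linear on the cone spanned by the vectors $\chi_{\mathbf X}$ of each chain. This property is preserved by direct products, translations, and multiplication of a coordinate by a nonzero number.

A *network* consists of an $\boldsymbol\alpha$-bisubmodular function $f$, a finite set $U$ of nodes containing a set $V$ of terminals, and a map $\pi:W\to U$. A *flow* is a point $y\in\mathrm P(f)$ with $\sum_{w\in\pi^{-1}(u)}y(w)=0$ for all $u\in U\setminus V$. Its *boundary* $\partial y\in\mathbb R^V$ consists of the same sums at the terminals. We assume that a flow exists, and call the set $K$ of all boundaries a *network polytope*.

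Since direct products are allowed, the single function $f$ can stand for any number of building blocks. Network polytopes are closed under Minkowski sums, translations, and nonzero scalings of coordinates. An arc with gain $\gamma$ and capacity $\kappa$ is the building block $\{(-\xi,\gamma\xi)\mid0\le\xi\le\kappa\}$, which can be given skew $1$.

A *potential* is a vector $z\in\mathbb R^U$, which we also view as the vector $z\circ\pi\in\mathbb R^W$. Its restriction to $V$ is denoted by $\bar z$. We have $\langle y,z\rangle=\langle\partial y,\bar z\rangle$ for every flow $y$, and linear programming duality gives

$$h_K(c)=\min\{\widehat f(z)\mid z\text{ is a potential with }\bar z=c\}.\tag{2}$$

A potential attaining this minimum is *optimal*.

### 2.2 Families and their slacks

A *family* $\mathbf X=(\mathbf X_\tau)_{\tau>0}$ is a measurable, possibly random, choice of signed sets that are empty for all $\tau$ beyond a fixed bound. Its *mass* and its *slack* at $y\in\mathrm P(f)$ are

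$$m(\mathbf X)=\mathbb E\int_0^\infty\chi_{\mathbf X_\tau}d\tau,\qquad \sigma_y(\mathbf X)=\mathbb E\int_0^\infty\bigl(f(\mathbf X_\tau)-\langle y,\chi_{\mathbf X_\tau}\rangle\bigr)d\tau\ \ge0.$$

Operations on families are performed for each $\tau$ separately. We write $\mathbf X\vee\mathbf Y$ for $\mathbf X\cup_t\mathbf Y$, where $t$ is uniform on $(0,1)$ and independent of $(\mathbf X,\mathbf Y)$.

We identify a vector $z$ with the family of its level sets. Then $m(z)=z$, and $\sigma_y(z)=\widehat f(z)-\langle y,z\rangle$ is sublinear in $z$. The family $z\cap z'$ is the coordinatewise median of $z$, $z'$ and $0$. If $z$ and $z'$ never have opposite signs, then $z\cup z'$ takes in each coordinate the entry of larger absolute value. Both operations map potentials to potentials.

Proposition 1 and the definitions give, for $y,y'\in\mathrm P(f)$,

$$m(\mathbf X\cap\mathbf Y)+m(\mathbf X\vee\mathbf Y)=m(\mathbf X)+m(\mathbf Y),\tag{3}$$

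$$\sigma_y(\mathbf X\cap\mathbf Y)+\sigma_y(\mathbf X\vee\mathbf Y)\le\sigma_y(\mathbf X)+\sigma_y(\mathbf Y),\tag{4}$$

$$\sigma_{y'}(\mathbf X)=\sigma_y(\mathbf X)+\langle y-y',m(\mathbf X)\rangle,\qquad\sigma_y(m(\mathbf X))\le\sigma_y(\mathbf X).\tag{5}$$

In particular, slack is subadditive under each of $\cap$, $\cup$, and $\vee$. We use this freely. Applied to optimal potentials, (3)–(5) also show that $h_K$ is submodular on each orthant. Hence network polytopes are polybasic by [3].

Suppose that $K$ is within Hausdorff distance $\varepsilon$ of a polytope $P$. We write $a\lesssim b$ for $a\le b+O(\varepsilon)$, where the constant is independent of the network. For each $x\in P$ there is a flow $y$ with $\|\partial y-x\|\le\varepsilon$, which we call a flow *for* $x$. By (2), every potential $z$ with a prescribed value of $\bar z$ satisfies

$$h_P(\bar z)-\langle x,\bar z\rangle\lesssim\sigma_y(z),\quad\text{and}\quad\sigma_y(z)\lesssim h_P(\bar z)-\langle x,\bar z\rangle\ \text{ if $z$ is optimal.}\tag{6}$$

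**Lemma 2.** *Let $p,q\in\mathbb R^W$, $y\in\mathrm P(f)$, and $\Delta=\sigma_y(p)+\sigma_y(q)-\sigma_y(p\cap q)$. Then $\sigma_y(q\vee p)\le\Delta$, and every family $\mathbf X\supseteq p\cap q$ satisfies $\sigma_y(\mathbf X\vee p)\le\sigma_y(\mathbf X)+\Delta$.*

*Proof.* The first claim is (4). Since $(\mathbf X\cap p)\cap q=p\cap q$, we have $\sigma_y(\mathbf X\cap p)\ge\sigma_y(p\cap q)-\sigma_y(q)$. Substituting this into (4) for $\mathbf X$ and $p$ proves the second claim. □

The next lemma turns a family with some missing elements into a vector that does not depend on the skews.

**Lemma 3.** *Let $z,d\in\mathbb R^W$, $y\in\mathrm P(f)$, and let $\mathbf G\subseteq z$ be a family. Suppose that whenever an element $w$ of $\mathbf L_\tau(z)$ is missing from $\mathbf G_\tau$, we have $d(w)z(w)<0$ and $|d(w)|\ge4\tau\alpha^z(w)$. Then*

$$\sigma_y\bigl(z\cap(2z+d)\bigr)\le6\sigma_y(\mathbf G)+\sigma_y(d).$$

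*Proof.* By averaging over outcomes we may assume that $\mathbf G$ is deterministic. Put $\mathbf G'_\tau=\bigcup_{j\ge0}\mathbf G_{2^j\tau}\subseteq\mathbf L_\tau(z)$ and $g=m(\mathbf G')$. Each $g(w)$ lies between $0$ and $z(w)$, and

$$\sigma_y(g)\le\sigma_y(\mathbf G')\le\sum_{j\ge0}2^{-j}\sigma_y(\mathbf G)=2\sigma_y(\mathbf G).$$

Suppose that $g(w)\ne z(w)$, and let $\ell=|z(w)|/\alpha^z(w)$. Then $w$ is missing from $\mathbf G'_\tau$ for some $\tau<\ell$. Hence it is missing from $\mathbf G_{2^j\tau}$ for the index $j\ge0$ with $\ell/2\le2^j\tau<\ell$. By hypothesis, $d(w)$ is opposite in sign to $z(w)$ and $|d(w)|\ge2|z(w)|$. So both $g\cap(2g+d)$ and $z\cap(2z+d)$ vanish at $w$.

These two vectors are therefore equal, and the former has slack at most $3\sigma_y(g)+\sigma_y(d)$. □

## 3 Polygons and the Hierarchy of Skews

Every convex polygon is polybasic. We first show that the plane contains no obstruction when all skews are available.

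**Theorem 4.** *Every convex polygon is a limit of network polytopes.*

*Proof.* A convex polygon is a Minkowski sum of triangles and segments [6, Section 15.1]. Segments are skew bisubmodular, so it suffices to treat a triangle.

Suppose that no two of its outer normals lie in the same open quadrant. Requiring a normal in an open quadrant to be a positive multiple of some $\chi_{\mathbf X}$ prescribes one of the four ratios $\alpha^\pm(1)/\alpha^\pm(2)$. Any three of these ratios can be prescribed, and normals on the axes impose no condition. Hence the triangle is skew bisubmodular.

Otherwise the third normal lies in the opposite open quadrant. After reflections and scalings, the three edges have slopes $\gamma'>1>\gamma''>0$, and the triangle lies above its edge of slope $1$. The pairs $(\gamma^k,\gamma^{-l})$, with $\gamma>1$ and positive integers $k,l$, are dense among the pairs $(\gamma',\gamma'')$. We realize each of these by a grid of Wheatstone bridges.

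Take a source, a sink, and nodes $a_{ij},b_{ij}$ for $0\le i<k$ and $0\le j<l$. Let $b_{-1,j}$ and $a_{i,l}$ denote the source, and let $a_{k,j}$ and $b_{i,-1}$ denote the sink. Use the following arcs, each of capacity $\gamma^{i+j}$:

(I) $a_{ij}\to b_{ij}$ with gain $\gamma$, for $0\le i<k$, $0\le j<l$;

(II) $b_{i-1,j}\to a_{ij}$ with gain $1$, for $0\le i\le k$, $0\le j<l$;

(III) $a_{ij}\to b_{i,j-1}$ with gain $1$, for $0\le i<k$, $0\le j\le l$.

Let $\xi$ be the amount leaving the source and $\eta$ the amount reaching the sink, and put $\Gamma_n=\sum_{0\le i<n}\gamma^i$. The zero flow gives $(\xi,\eta)=(0,0)$. Saturating just (I) and (II) gives $(\Gamma_l,\gamma^k\Gamma_l)$. Saturating just (II) and (III) gives $(M,M)$, where $M=\Gamma_l+\gamma^l\Gamma_k=\gamma^k\Gamma_l+\Gamma_k$.

Every flow satisfies $\eta\ge\xi$, since no gain is less than $1$. Next, give the weights $1$, $\gamma^{-i}$, $\gamma^{-i-1}$, and $\gamma^{-k}$ to the source, $a_{ij}$, $b_{ij}$, and the sink. No arc increases the weighted amount, so $\eta\le\gamma^k\xi$. Finally, reverse the arcs (II) and (III), and replace their flows by their unused capacities. This produces a flow in the same construction with $k$ and $l$, and the source and sink, interchanged. Hence $M-\xi\le\gamma^l(M-\eta)$.

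These three inequalities describe the triangle with the three vertices found above, and its slopes are $\gamma^k$, $1$, and $\gamma^{-l}$. □

For $r>1$ let $T_r=\operatorname{conv}\{(0,0),(r,1),(1,r)\}$. Its outer normals are

$$\bar p=(1,1),\qquad\bar q=(1,-r),\qquad\bar s=(-r,1),$$

so it is skew bisubmodular with $\alpha^+\equiv1$ and $\alpha^-\equiv r$. Up to reflection it belongs to the original class of [8] with parameter $1/r$.

**Theorem 5.**

(a) *If $1\le R<r-1$, then $T_r$ is not a limit of polytopes of networks whose skews are all at most $R$.*

(b) *If $r\ge27$, then $T_r$ is not a limit of polytopes of networks that have no skew in $(r/8,4r)$.*

*Proof.* Take a network whose polytope is within $\varepsilon$ of $T_r$. Let $o$ be a flow for the origin, and let $p,q,s$ be optimal potentials for the three normals. By (6), $\sigma_o(q)\lesssim0$ and $\sigma_o(s)\lesssim0$. Since $\bar p\cap\bar q=(1,0)$, the number $\Delta$ of Lemma 2 at $o$ satisfies $\Delta\lesssim(r+1)-r=1$.

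The potential $z=(p\cap s)\cup(q\cap s)$ has $\bar z=(0,1)$. By (6), every potential with this terminal value has slack at least $r-O(\varepsilon)$ at $o$.

Suppose that the operation $\cup_t$ is constant for $t$ in an interval $I\subseteq(0,1)$. Put $\mathbf Z=q\cup_tp$ for $t\in I$, and

$$\mathbf G=\bigl((\mathbf Z\vee p)\cap s\bigr)\cup(q\cap s)\ \subseteq z.$$

Lemma 2 gives $|I|\,\sigma_o(\mathbf Z)\le\Delta$, and then

$$\sigma_o(\mathbf G)\lesssim\sigma_o(\mathbf Z\vee p)\lesssim1/|I|+1.\tag{7}$$

An element of $\mathbf L_\tau(z)$ can be missing from $\mathbf G_\tau$ only if it belongs to $\mathbf L_\tau(p\cap s)$, is a conflict with $\mathbf L_\tau(q)$, and has the sign of $q$ in $\mathbf Z_\tau$.

For (a), take $I=(0,1/R)$. All conflicts are omitted from $\mathbf Z$, so $\mathbf G=z$. Then (7) gives $r\lesssim R+1$, which is impossible for small $\varepsilon$.

For (b), take $I=(1/(4r),8/r)$. A missing element $w$ has $\alpha^q(w)\ge4r\alpha^z(w)$, and so $|q(w)|>4r\tau\alpha^z(w)$. Thus Lemma 3 applies with $d=q/r$. The potential $z\cap(2z+d)$ again has terminal value $(0,1)$, and we obtain $r\lesssim6(4r/31+1)$. For $r\ge27$ this is impossible when $\varepsilon$ is small. □

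**Corollary 6.** *For $S\subseteq\{32^j\mid j\ge1\}$, let $\mathcal K_S$ be the closure of the set of polygons of networks with skews in $S\cup\{1\}$. Then $\mathcal K_S\subseteq\mathcal K_{S'}$ if and only if $S\subseteq S'$. In particular, there are continuum many such classes.*

*Proof.* For $r=32^j$, Theorem 5(b) shows that $T_r\in\mathcal K_S$ exactly when $r\in S$. □

## 4 An Inapproximable Polybasic Polytope

Theorem 5 suggests placing, in one polytope, two triangular faces that demand very different skews for the same terminal. A network might still meet the two demands at different nodes. Most of the proof is devoted to excluding this.

### 4.1 The polytope

Put $\delta=10^{-3}$, $\theta_1=\delta^4$, and $\theta_2=\delta^2$. For $i=1,2$ define

$$O_i=(0,0,i-1),\qquad A_i=(1,\theta_i,i-1),\qquad\bar s=(-2,1,0),$$

$$\bar p_i=\bigl(2-2\theta_i,\ 1,\ (-1)^i(2-2\theta_i)\bigr),\qquad\bar q_i=\bigl(2,\ -2/\theta_i,\ (-1)^i4\bigr).$$

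Let $P^*$ be the set of $x\in[0,1]^3$ satisfying the five inequalities

$$\langle\bar s,x\rangle\le0,\qquad\langle\bar p_i,x-A_i\rangle\le0,\qquad\langle\bar q_i,x-A_i\rangle\le0\qquad(i=1,2).\tag{8}$$

The points $O_i$, $A_i$, and $(1,1,\frac12)$ belong to $P^*$. The point $O_i$ maximizes $\bar q_i$ and $\bar s$ over $P^*$, and $A_i$ maximizes $\bar p_i$ and $\bar q_i$. For $e=(0,1,0)$ we have $h_{P^*}(e)=1$.

**Proposition 7.** *The polytope $P^*$ is polybasic.*

*Proof.* Let $x\in[0,1]^3$.

- If $x$ violates the inequality for $\bar s$, then $x_2>2x_1$, and so $x_1<\frac12$.
- If it violates the one for $\bar p_i$, then $x_1>\frac12$, $x_2>\theta_i$, and $|x_3-(i-1)|<\frac12$.
- If it violates the one for $\bar q_i$, then $x_2<\theta_ix_1$ and $|x_3-(i-1)|<\frac12$.

Hence no point of the cube violates two of the inequalities (8). If an edge of $P^*$ met the interior of the cube, two of these inequalities with independent normals would be tight at an interior point, and a nearby point would violate both. So every edge lies in a facet of the cube, where one coordinate is constant. □

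### 4.2 Repeated conflicts

We now construct two families whose masses depend on the skews, while a fixed positive combination of the two masses does not. This lets us move their combined slack from one flow to another.

Fix $q\in\mathbb R^W$ and an integer $k\ge2$. Choose independently $t_1,\dots,t_k$ uniformly from $(0,1)$ and $J$ uniformly from $\{1,\dots,k\}$. Using the same choices for every $z\in\mathbb R^W$, define

$$\mathbf X^0(z)=q,\qquad\mathbf X^j(z)=\mathbf X^{j-1}(z)\cup_{t_j}z\quad(1\le j\le k),$$

$$\mathbf H(z)=\mathbf X^J(z)\cap z,\qquad\mathbf Q(z)=\mathbf X^k(z)\cap q,\qquad\omega_y(z)=\sigma_y(\mathbf H(z))+\frac1k\sigma_y(\mathbf Q(z)).$$

By subadditivity,

$$\sigma_y(\mathbf Q(z))\le2\sigma_y(q)+k\sigma_y(z).\tag{9}$$

**Lemma 8.** *Let $y,y'\in\mathrm P(f)$ and $z,z'\in\mathbb R^W$.*

(a) *There are random subsets $S,S'$ of the support of $q$, not depending on $z$ or $\tau$, with the following properties. The set $\mathbf H(z)_\tau$ arises from $\mathbf L_\tau(z)$ by deleting those conflicts with $\mathbf L_\tau(q)$ that lie in $S$. The set $\mathbf Q(z)_\tau$ arises from $\mathbf L_\tau(q)$ by deleting those conflicts with $\mathbf L_\tau(z)$ that lie in $S'$.*

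(b) *With probability at least $\frac12$, every $w\in S$ satisfies $\alpha^q(w)>\frac k2\alpha^{-q}(w)$.*

(c) $\omega_{y'}(z)=\omega_y(z)+\langle y-y',\,z+q/k\rangle$.

(d) $\omega_y(z\cap z')\le\omega_y(z)+2\sigma_y(z')+2\sigma_y(q)/k$.

*Proof.* (a) An element of $\mathbf L_\tau(q)$ or $\mathbf L_\tau(z)$ that is not a conflict appears with its sign in every $\mathbf X^j(z)_\tau$, $j\ge1$. A conflict $w$ keeps the sign of $q$ until the first step $j$ with $t_j<\alpha^{-q}(w)/\alpha^q(w)$. At that step it is omitted or takes the sign of $-q$, and at all later steps it has the sign of $-q$. This evolution depends only on $w$ and $t_1,\dots,t_k$. Let $S$ consist of the elements whose evolution does not have the sign of $-q$ at step $J$. Let $S'$ consist of those whose evolution does not have the sign of $q$ at step $k$.

(b) If $w\in S$, then $t_j\ge\alpha^{-q}(w)/\alpha^q(w)$ for all $j<J$. So the conclusion holds whenever $t_j<2/k$ for some $j<J$. The complementary event has probability $\frac1k\sum_{j=0}^{k-1}(1-2/k)^j\le\frac12$.

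(c) Write $\mathbf X^j=\mathbf X^j(z)$. Summing (3) over the $k$ steps gives

$$q+kz=m(\mathbf X^k)+\sum_{j=0}^{k-1}m(\mathbf X^j\cap z).$$

The families $\mathbf X^k\cap z$ and $\mathbf Q(z)$ have union $\mathbf X^k$ and intersection $q\cap z=\mathbf X^0\cap z$. Hence

$$q+kz=m(\mathbf Q(z))+\sum_{j=1}^km(\mathbf X^j\cap z)=m(\mathbf Q(z))+k\,m(\mathbf H(z)).$$

Now apply (5).

(d) By (a), $\mathbf H(z\cap z')=\mathbf H(z)\cap z'$ and $\mathbf Q(z\cap z')=\mathbf Q(z)\cup\mathbf Q(z')$. The claim follows from subadditivity and (9) for $z'$. □

### 4.3 The lower bound

**Theorem 9.** *There is $\varepsilon_0>0$ such that every network polytope in $\mathbb R^3$ has Hausdorff distance at least $\varepsilon_0$ from $P^*$.*

*Proof.* Take a network whose polytope is within $\varepsilon$ of $P^*$. Choose flows $o_i,a_i$ for $O_i,A_i$, and optimal potentials $p_i,q_i,s$ for $\bar p_i,\bar q_i,\bar s$. Let $k_i=\delta/\theta_i$, so that $k_1=10^9$ and $k_2=10^3$. Write $\mathbf X^j_i,\mathbf H_i,\mathbf Q_i,\omega^i$ for the objects of Section 4.2 built from $q_i$ and $k_i$. Throughout, $i'=3-i$.

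Since $\bar p_i-\bar p_i\cap\bar q_i=e$, estimate (6) gives

$$\sigma_{o_i}(q_i),\ \sigma_{o_i}(s),\ \sigma_{a_i}(p_i)\lesssim0,\qquad\sigma_{o_i}(p_i)-\sigma_{o_i}(p_i\cap q_i)\lesssim\langle A_i-O_i,e\rangle=\theta_i.\tag{10}$$

It also gives

$$\sigma_{a_{i'}}(q_i)\lesssim\langle O_i-A_{i'},\bar q_i\rangle=2+2\theta_{i'}/\theta_i\le4\delta k_i.\tag{11}$$

Define the potentials

$$n_i=(p_i\cap s)\cup(q_i\cap s),\qquad z_i=n_i\cap p_{i'},\qquad z=z_1\cup z_2.$$

As families they are all contained in $s$, so the unions have no conflicts. All of them have terminal value $e$.

(I) *A bound at $o_i$.* Lemma 2 and (10) imply $\sigma_{o_i}(\mathbf X_i^j(p_i))\lesssim j\theta_i\le\delta$ for $1\le j\le k_i$. At every level, $n_i$ and $p_i\cap s$ have the same conflicts with $q_i$. By Lemma 8(a),

$$\mathbf H_i(n_i)=\bigl(\mathbf X_i^J(p_i)\cap s\bigr)\cup(q_i\cap s),\qquad\mathbf Q_i(n_i)=\mathbf Q_i(p_i)\cup\mathbf Q_i(s).$$

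By (9) and (10), $\sigma_{o_i}(\mathbf Q_i(s))\lesssim0$. Hence each of the two displayed families has slack at most $\delta+O(\varepsilon)$ at $o_i$, and

$$\omega^i_{o_i}(n_i)\lesssim2\delta.$$

(II) *Passing through the other face.* The vector $n_i+q_i/k_i$ is a potential. So Lemma 8(c) and (11) give

$$\omega^i_{a_{i'}}(n_i)\lesssim2\delta+\langle O_i-A_{i'},\,e+\bar q_i/k_i\rangle\le6\delta.$$

Lemma 8(d) with $z'=p_{i'}$, together with (10) and (11), then gives $\omega^i_{a_{i'}}(z_i)\lesssim14\delta$.

For both values of $i$ we have $\langle A_{i'}-O_2,\bar q_i\rangle\le0$ and $\langle A_{i'}-O_2,e\rangle\le\delta$. A second use of Lemma 8(c) yields $\omega^i_{o_2}(z_i)\lesssim15\delta$. Consequently the family $\mathbf G=\mathbf H_1(z_1)\cup\mathbf H_2(z_2)\subseteq z$ satisfies

$$\sigma_{o_2}(\mathbf G)\lesssim30\delta.$$

(III) *The missing elements.* Condition $\mathbf G$ on the event of Lemma 8(b) for $q_1$ and $k_1$. Slack is nonnegative in every outcome, so the conditioned family has $\sigma_{o_2}(\mathbf G)\lesssim60\delta$.

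Let $w$ be an element of $\mathbf L_\tau(z)$ missing from $\mathbf G_\tau$. It belongs to $\mathbf L_\tau(z_i)$ for some $i$ and is deleted in $\mathbf H_i(z_i)_\tau$, so it is a conflict with $\mathbf L_\tau(q_i)$. By the definition of $n_i$, it then belongs to $\mathbf L_\tau(p_1\cap p_2\cap s)$, and hence also to $\mathbf L_\tau(z_{i'})$. Thus $w$ is deleted in both $\mathbf H_1(z_1)_\tau$ and $\mathbf H_2(z_2)_\tau$.

The first deletion gives $\alpha^{-z}(w)>\frac{k_1}2\alpha^z(w)$. The second gives $q_2(w)z(w)<0$ and $|q_2(w)|>\tau\alpha^{-z}(w)$. For the potential $d=\frac{\theta_2}2q_2$ we conclude that

$$|d(w)|>\frac{\theta_2k_1}4\,\tau\alpha^z(w)=250\,\tau\alpha^z(w).$$

(IV) *Conclusion.* Lemma 3 applies, and $\sigma_{o_2}(d)\lesssim0$ by (10). Therefore

$$\sigma_{o_2}\bigl(z\cap(2z+d)\bigr)\lesssim360\delta.$$

Since $\bar d=(\theta_2,-1,2\theta_2)$, the potential $z\cap(2z+d)$ has terminal value $e$. By (6), its slack at $o_2$ is at least $h_{P^*}(e)-\langle O_2,e\rangle-O(\varepsilon)=1-O(\varepsilon)$.

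Hence $1\le0.36+O(\varepsilon)$. The implied constant depends only on the fixed vectors of Section 4.1 and on $k_1,k_2$. This bounds $\varepsilon$ below by a positive absolute constant. □

Appending zero coordinates to all points and normals, the same proof applies to the polybasic polytope $P^*\times\{0\}^{n-3}$. Together with Theorem 4, this gives the following.

**Corollary 10.** *Network polytopes are dense among the polybasic polytopes in $\mathbb R^n$ if and only if $n\le2$.*

## 5 Concluding Remarks

Skew bisubmodular polyhedra add expressive power that gains and auxiliary nodes cannot supply, and widely separated large skews do not simulate one another. All skews together approximate every polygon, but they miss a polybasic polytope in dimension three. In terms of functions, $h_{P^*}$ is convex, positively homogeneous, and submodular on every orthant. Yet it is not a locally uniform limit of functions obtained from the extensions of [5] by scaling variables, addition, and partial minimization.

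We have not optimized the constants. Theorem 5(a) places the infimum of the skew bounds that suffice to approximate $T_r$ in the interval $[r-1,r]$, and its exact value remains open. We also leave open an intrinsic description of the closure of the network polytopes in dimension three or more.
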